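# Least Squares without Truncation: a Characterization of the Universally Consistent Linear Sieves

Claude

*Autonomous unpublished manuscript*

Let $\mathcal G_n$ be non-random linear spaces of dimension $o(n)$ that approximate compactly supported continuous functions uniformly. We determine when least squares over $\mathcal G_n$, with no truncation, constraint or penalty, is $L^2$-consistent in probability for every distribution with a square integrable response. Up to a condition at finitely many exceptional points, this happens if and only if the $\mathcal G_n$ are regressogram spaces, whose cells may be tied together only in groups of bounded size and by relations with bounded coefficient ratios. In all other cases there are a discrete design and a regression function for which the error of every least squares solution tends to infinity along a subsequence. We also treat splines, analytic nonlinear models and nearest neighbour regression.

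*Mathematics Subject Classification:* 62G08, 62J05, 05B35.
*Keywords and Phrases:* universal consistency, least squares, sieve, regressogram, circuit.

## 1. Introduction and summary of results

We observe independent copies $(\mathbf x_1,\mathbf y_1),\dots,(\mathbf x_n,\mathbf y_n)$ of a pair satisfying
$$\mathbf y=g_0(\mathbf x)+\epsilon,\qquad \mathbb E(\epsilon\mid\mathbf x)=0,\qquad \mathbb E\mathbf y^2<\infty .$$
The design variable $\mathbf x$ has an unknown distribution $H$ on a Borel set $\mathcal X\subset\mathbb R^d$. Write $\|\cdot\|$ for the $L^2(H)$-norm and $\|\cdot\|_n$ for the empirical norm. Let $\mathcal G_n$ be a non-random linear space of Borel functions on $\mathcal X$, of finite dimension $p_n$, and let $\hat{\mathcal G}_n$ be the set of minimizers of $\|y-g\|_n$ over $\mathcal G_n$. A *version* of the least squares estimator is a measurable rule that selects $\hat{\mathbf g}_n\in\hat{\mathcal G}_n$ from the data. It is *universally consistent* if $\|\hat{\mathbf g}_n-g_0\|\to^P0$ for every distribution as above.

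We shall find the sequences $\mathcal G_n$ that admit such a version. The main results are stated at the end of this section and proved in Section 2. Section 3 contains examples and some related estimators, with proofs in the Appendix.

VAN DE GEER (1986) obtained $L^2$-consistency from two hypotheses on the rescaled functions $g/(1+\|g\|)$: an entropy condition on their truncations, and uniform square integrability. For her nonparametric examples she verified the first hypothesis for all $H$. The second depends on the unknown $H$ and remained an assumption. Is it needed?

Later work has mostly gone in one of two directions. In the first, the estimator is left alone and conditions are placed on the class and the design together. See VAN DE GEER AND WEGKAMP (1996) for necessary and sufficient entropy conditions, COHEN, DAVENPORT AND LEVIATAN (2013) for comparison of the sup-norm with $\|\cdot\|$, and MENDELSON (2015) and MOURTADA (2022) for small-ball conditions. In the second, $H$ is arbitrary and the estimator is constrained or truncated, as in LUGOSI AND ZEGER (1995) and GYÖRFI, KOHLER, KRZYŻAK AND WALK (2002, Chapter 10). The estimator truncated at a slowly increasing level is universally consistent as soon as
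$$p_n=o(n) \tag{1.1}$$
and
$$\inf_{g\in\mathcal G_n}\sup_{\mathcal X}|f-g|\to0\quad\text{for all continuous } f \text{ on }\mathbb R^d\text{ with compact support.} \tag{1.2}$$

The regressogram needs no truncation. It is also a local average, and for local averages STONE (1977) gave necessary and sufficient conditions for universal consistency. On the negative side, an example of Devroye shows that piecewise linear least squares can have infinite expected error (GYÖRFI ET AL. (2002), Problem 10.3). The lower bounds in SHAMIR (2015) and MOURTADA, VAŠKEVIČIUS AND ZHIVOTOVSKIY (2021) exclude distribution-free guarantees for linear predictors, using a distribution of the features that is chosen anew for each $n$. These results do not decide what happens for a given sieve when the distribution stays fixed.

To state the answer, let $W$ be a finite-dimensional space of functions on a set $A$, and let $\delta_x$ be the functional $g\mapsto g(x)$ on $W$. A finite set is *independent* if its functionals are linearly independent, that is, if $W$ interpolates arbitrary values on it. A minimal dependent set $Z$ is a *circuit*. It carries a relation
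$$\sum_{z\in Z}a_z\,g(z)=0\quad\text{for all } g\in W,$$
which is unique up to a factor and has no zero coefficient. The *imbalance* of $Z$ is $\max|a_z|/\min|a_z|$.

We call $W$ a *$K$-regressogram space* if $A$ can be partitioned into finitely many *blocks* such that:

- (R1) $g1_B\in W$ for every $g\in W$ and every block $B$;
- (R2) each block is a union of at most $K$ *cells*, on each of which $W$ has dimension at most one;
- (R3) every circuit has imbalance at most $K$.

If $W$ contains the constants, (R2) says that its members are constant on the cells. The ordinary regressogram has $K=1$. Finally, $W|A'$ denotes the space of restrictions to $A'\subset A$, and
$$W^F=\{g\in W: g=0\text{ on }F\}.$$

**THEOREM 1.1** *Suppose that (1.1) and (1.2) hold. Then the following are equivalent.*

*(a) Some version of the least squares estimator is universally consistent.*

*(b) There are a constant $K$ and a finite set $E\subset\mathcal X$ such that, for all large $n$ and all $F\subset E$, the space $\mathcal G_n^F|(\mathcal X\setminus E)$ is a $K$-regressogram space.*

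*If (b) fails, let $\epsilon$ be independent of $\mathbf x$, with any prescribed law of mean zero and finite variance. Then there are a discrete $H$, a function $g_0\in L^2(H)$ and a subsequence along which*
$$\inf_{g\in\hat{\mathcal G}_n}\|g-g_0\|\to^P\infty .$$

The set $E$ accounts for the fact that a given point is either observed very often or not at all. For a first reading one may take $E=\varnothing$. The theorem then says that the regressogram, with bounded local modifications, is the only universally consistent linear least squares estimator. For other sieves it does not help to let the dimension grow slowly, or to choose among the minimizers with knowledge of $H$ and $g_0$.

The function $g_0$ in Theorem 1.1 may be unbounded. Unless the sieve consists of step functions, however, the noise alone destroys consistency.

**THEOREM 1.2** *Suppose that (1.2) holds, that $p_n=o(n/\log n)$, and that each $\mathcal G_n$ contains the constants. Suppose that infinitely many $\mathcal G_n$ contain a function taking infinitely many values. Then for any numbers $M_n\geq1$ there are a discrete $H$ and a subsequence along which*
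$$\mathbb P\Big(\inf_{g\in\hat{\mathcal G}_n}\|g-g_0\|\geq M_n\Big)\to1 .$$
*The same $H$ and subsequence serve for every $g_0\in L^2(H)$ and every $\epsilon$ that is independent of $\mathbf x$, with mean zero and finite positive variance.*

The negative statements also rule out almost sure consistency. The positive part of Theorem 1.1 asserts convergence in probability only.

## 2. Technical tools and proofs

Circuit imbalance is a known condition measure in linear programming, closely related to the norms of weighted projections; see STEWART (1989) and EKBATANI, NATURA AND VÉGH (2022). Lemma 2.2 has a relative in the theorem that a connected matroid with small circuits and cocircuits is small (see LEMOS AND OXLEY (2001)). Lemma 2.3 is a gliding hump argument.

We use two elementary facts repeatedly. First, if the relations carried by a finite set form a one-dimensional space, then the support of a generator is a circuit. Second, given a maximal independent set $I$, we can write
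$$\delta_x=\sum_{b\in I}a_{xb}\delta_b,\qquad N(x)=\{b\in I:a_{xb}\neq0\}, \tag{2.1}$$
and $\{x\}\cup N(x)$ is a circuit for $x\notin I$.

**LEMMA 2.1** *(i) If $W$ is a $K$-regressogram space on $A$, then so are $W|A'$ and $W^F$, for $A'\subset A$ and finite $F\subset A$.*

*(ii) If the dimension of $W$ and all its imbalances are at most $D$, then $A$ is a union of at most $K(D)$ sets on which $W$ has dimension at most one, where $K(D)$ depends only on $D$.*

PROOF: In (i), only (R3) for $W^F$ needs an argument. Let $Z$ be a circuit of $W^F$ with at least two points, so that $Z\cap F=\varnothing$. Let $F'$ be a maximal subset of $F$ that is independent for $W$. A functional vanishes on $W^F$ if and only if it is a combination of the $\delta_e$, $e\in F'$. Hence the relations of $W$ on $Z\cup F'$ form a one-dimensional space. Its generator has the same coefficients on $Z$ as the relation of $W^F$, and (R3) follows.

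For (ii), the vectors $a_x=(a_{xb})_{b\in I}$ in (2.1) lie in $[-D,D]^I$, and their nonzero entries have modulus at least $1/D$. It suffices to show that non-proportional vectors $a_x,a_{x'}$ are at sup-distance at least $1/(D+D^2)$. This is clear if their supports differ.

Otherwise $x,x'\notin I$. Take $b$ in the common support and put $c=a_{xb}/a_{x'b}$. Then
$$\delta_x-c\,\delta_{x'}=\sum_{b'\neq b}(a_{xb'}-c\,a_{x'b'})\delta_{b'}$$
is, up to a factor, the only relation on $\{x,x'\}\cup(I\setminus\{b\})$. Some coefficient on the right is nonzero, and therefore has modulus at least $1/D$. Since $|a_{x'b'}/a_{x'b}|\leq D$, this modulus is also at most $(1+D)|a_x-a_{x'}|_\infty$. □

Let $0<\eta<1$. An *$\eta$-trap* for $W$ consists of a finite set $S$ containing no common zero of $W$, weights $\mu(x)>0$ on $S$, and a function $\phi$ on $S$ with $\sum_S\mu\phi^2\leq\eta$, having the following property. Draw $n$ points from any distribution that gives mass $\mu(x)/n$ to each $x\in S$, and let $O$ be the set of points of $S$ that occur. Then with probability at least $1-\eta$,
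$$O\text{ is independent, and }\ \sum_S\mu g^2\geq1\ \text{ for all } g\in W\text{ with } g=\phi\text{ on }O. \tag{2.2}$$
Note that $\mathbb P(x\in O)\leq\mu(x)$ and $\mathbb P(x\notin O)\leq e^{-\mu(x)}$. For $x\neq x'$ we have $\mathbb P(x,x'\in O)\leq\mu(x)\mu(x')$.

The next lemma is the central step.

**LEMMA 2.2** *For each $\eta$ there are constants $K_\eta$ and $C_\eta$ such that every finite-dimensional $W$ either is a $K_\eta$-regressogram space or has an $\eta$-trap of total weight at most $C_\eta\dim W$.*

PROOF: We describe two configurations that give traps, and then show that a space containing neither is a regressogram space. Put $t=\log(16/\eta^2)$ and $R=\lceil16t/\eta^2\rceil$.

*Step 1: a long or unbalanced circuit.* Suppose that a circuit $Z$, normalized by $\sum a_z^2=1$, contains a point $z_0$ with $a_{z_0}^2<1/R$. Take $S=Z$, $\mu(z_0)=\eta/2$ and $\phi(z_0)=0$. At the other points take $\mu(z)=t$ and $\phi(z)=a_z\sqrt{\eta/t}$.

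Let $u$ be the sum of $a_z^2$ over the unobserved $z\neq z_0$. Then $\mathbb Eu\leq e^{-t}=\eta^2/16$. So with probability at least $1-\eta$ we have $z_0\notin O$ and $u\leq\eta/8$. In that case $O$ is independent. If $g=\phi$ on $O$, the relation and the Cauchy–Schwarz inequality give
$$\frac\eta t\,(1-u-a_{z_0}^2)^2=\Big(\sum_{z\notin O}a_zg(z)\Big)^2\leq\Big(\frac ut+\frac2{\eta R}\Big)\sum_S\mu g^2\leq\frac{\eta}{4t}\sum_S\mu g^2 .$$
As $u+a_{z_0}^2<1/2$, we have a trap. Its total weight is at most $t(1+\dim W)$.

We may therefore assume that every normalized circuit has all $a_z^2\geq1/R$. Circuits then have at most $R$ points and imbalance at most $\sqrt R$. Fix a representation (2.1). Every $N(x)$ has at most $R$ elements.

*Step 2: many circuits through one point.* Put $t_0=\log(3/\eta)$. Choose an integer $r$ so large that $\theta=\sqrt{\eta/(3r)}$ satisfies $r\theta\eta\geq Rt_0$. Suppose that some $b\in I$ belongs to more than $R!\,r^R$ different sets $N(x)$.

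By the sunflower lemma of ERDŐS AND RADO (1960), among more than $R!\,r^R$ sets of size at most $R$ there are $r+1$ whose pairwise intersections all coincide. At most one of these equals the common intersection. We thus find $x_1,\dots,x_r\notin I$ and $b_1,\dots,b_r\in I\setminus\{b\}$ with
$$b,b_l\in N(x_l),\qquad b_l\notin N(x_{l'})\quad(l'\neq l).$$
Let $S$ be the union of the circuits $\{x_l\}\cup N(x_l)$. Give weight $t_0$ to $b$, weight $\theta$ to each $x_l$ and $b_l$, and weight $\log(3rR/\eta)$ to the remaining points. Take $\phi=\sqrt{\eta/t_0}\,1_{\{b\}}$.

With probability at least $1-\eta$, the point $b$ and all the remaining points are observed, and no pair $\{x_l,b_l\}$ is contained in $O$. Then $O$ is independent, because $x_l$ and $b_l$ are the only points of $S$ with a nonzero $b_l$-coordinate. If $g=\phi$ on $O$, the normalized relation of the $l$-th circuit reduces to
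$$a_b\phi(b)+a_{x_l}g(x_l)+a_{b_l}g(b_l)=0 .$$
Hence $g(x_l)^2+g(b_l)^2\geq\eta/(Rt_0)$, and $\sum_S\mu g^2\geq r\theta\eta/(Rt_0)\geq1$. This is a trap whose total weight is bounded in terms of $\eta$.

*Step 3: the remaining case.* Join two elements of $I$ if they lie in a common set $N(x)$. By Step 2, we may assume that this graph has degrees at most $R\cdot R!\,r^R$.

Let $b_0,\dots,b_m$ be a shortest path between two vertices, with $b_{l-1},b_l\in N(x_l)$. Then $N(x_l)$ contains no other vertex of the path. The relations on
$$\{x_1,\dots,x_m\}\cup\big(I\setminus\{b_1,\dots,b_{m-1}\}\big)$$
are determined by the coefficients $c_l$ of the $x_l$, which are subject only to
$$c_la_{x_lb_l}+c_{l+1}a_{x_{l+1}b_l}=0,\qquad 1\leq l<m .$$
The solutions form a line, whose generator has all $c_l\neq0$. So one circuit contains all the $x_l$, and $m\leq R$.

Degrees and diameters being bounded, the size of each component $J$ of the graph is bounded in terms of $\eta$. Take as blocks the sets $B_J=\{x:\varnothing\neq N(x)\subset J\}$ and the set of common zeros. The function $g1_{B_J}$ is the member of $W$ that equals $g$ on $J$ and vanishes on $I\setminus J$, so (R1) holds. The space $W|B_J$ has dimension $|J|$, and Lemma 2.1(ii) gives (R2). Step 1 gave (R3). □

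We shall place a sequence of traps in a single design, using the following observation.

(2.3) *Suppose that the distinct design points are $F\cup O$, where $O$ is independent for $\mathcal G_n^F$. Then at each point of $O$, every minimizer equals the mean of the responses at that point. Its values on $F$ are determined by the observations made on $F$.*

Indeed, in this situation $\mathcal G_n|(F\cup O)=(\mathcal G_n|F)\oplus\mathbb R^O$.

**LEMMA 2.3** *Assume (1.1). Suppose that $A\subset\mathcal X$ has the following property: for every finite $F\subset A$ and every $K$, the space $\mathcal G_n^F|A$ fails to be a $K$-regressogram space for infinitely many $n$. Then the divergence asserted in Theorem 1.1 occurs, for every prescribed error law.*

PROOF: Take $x_*\in A$, $F_0=\{x_*\}$ and $n_0=1$. The point $x_*$ will have mass at least $1/2$. Given $F_{j-1}$, use Lemma 2.2 to choose $n_j>n_{j-1}$ and a $2^{-j}$-trap $(S_j,\mu_j,\phi_j)$ for $\mathcal G_{n_j}^{F_{j-1}}|A$. It is disjoint from $F_{j-1}$. Give the points of $S_j$ the masses $\mu_j/n_j$, and put $F_j=F_{j-1}\cup S_j$.

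By (1.1), we can take $n_j$ so large that the mass of $S_j$ is at most $2^{-j-1}/n_{j-1}$. We can also require that a sample of size $n_j$ contains all of $F_{j-1}$ with probability at least $1-2^{-j}$. Define $H$ by putting the remaining mass at $x_*$.

A sample of size $n_j$ meets $\bigcup_{i>j}S_i$ with probability at most $2^{-j}$. So, on an event $\Omega_j$ of probability at least $1-3\cdot2^{-j}$, its distinct points are $F_{j-1}\cup O$, where $O\subset S_j$ satisfies (2.2).

Put $g_0=l_j\,j\sqrt{n_j}\,\phi_j$ on $S_j$, and $g_0=0$ off these sets, with $l_j\in\{1,\dots,j\}$ still to be chosen. In any case $\|g_0\|^2\leq\sum j^42^{-j}<\infty$.

Suppose that $l_1,\dots,l_{j-1}$ have been chosen. Fix the errors and a design in $\Omega_j$. Let $g$ and $g'$ be minimizers for two values $l\neq l'$ of $l_j$. By (2.3), $g-g'$ vanishes on $F_{j-1}$ and equals $(l-l')j\sqrt{n_j}\,\phi_j$ on $O$. Thus (2.2) gives
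$$\|(g-g')1_{S_j}\|\geq j .$$
So at most one value of $l_j$ admits a minimizer with $\|g1_{S_j}\|<j/2$. The $j$ corresponding subevents of $\Omega_j$ are disjoint. Choose $l_j$ so that its subevent has probability at most $1/j$. Later choices do not affect the data on $\Omega_j$. Therefore
$$\mathbb P\big(\|g\|\geq j/2\text{ for all } g\in\hat{\mathcal G}_{n_j}\big)\geq1-3\cdot2^{-j}-1/j .\qquad\square$$

Lemma 2.3 yields information only about functions that vanish on some finite set. The next lemma removes this restriction by comparing several such sets.

**LEMMA 2.4** *Let $V$ be a finite-dimensional space on $A_1$, and let $F_1,\dots,F_m$ be disjoint finite sets whose union is independent. Put $A_{i+1}=A_i\setminus F_i$, and suppose that $V^{F_i}|A_i$ is a $K_i$-regressogram space for each $i$. Put*
$$q=K_1|F_2|+|F_1|,\qquad D=(q+1)(K_2+1).$$
*If $m>D$, then $V|A_{m+1}$ is a $K$-regressogram space, with $K$ depending only on $D$ and $\max K_i$.*

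PROOF: Let $W,W_1,W_2$ be the restrictions of $V,V^{F_1},V^{F_2}$ to $A_2$. Since $F_1\cup F_2$ is independent, $W=W_1+W_2$. Let $T$ be the union of the blocks of $W_1$ that meet $F_2$. The codimension of $W_1$ in $W$ is at most $|F_1|$, so $\dim W|T\leq q$.

For $g_1\in W_1$, the function $g_1-g_11_T$ belongs to $W$ and vanishes on $F_2$, and so lies in $W_2$. Thus every $g\in W$ can be written as
$$g=g_2+g_11_T,\qquad g_1\in W_1,\ g_2\in W_2 .$$
By (R1), there are at most $q$ blocks $B$ of $W_2$ for which $W_2|(B\cap T)\neq\{0\}$. Let $T'$ be the union of $T$ and these blocks. For every other block $B$ we have $g1_{B\setminus T}=g_21_B\in W$. So $T'$ and these sets $B\setminus T$ form a partition satisfying (R1) for $W$. The dimension of $W$ is at most $q+qK_2$ on $T'$ and at most $K_2$ on each other part.

A circuit $Z\subset A_{m+1}$ lies in a single part. Its functionals therefore span a subspace $L\subset V^*$ of dimension at most $D$. The spaces $L_i=\operatorname{span}\{\delta_e:e\in F_i\}$ form a direct sum. As $m>D$, we have $L\cap L_i=\{0\}$ for some $i$. Since $L_i$ is the annihilator of $V^{F_i}$, the spaces $V$ and $V^{F_i}$ have the same relations on $Z$. So $Z$ has imbalance at most $K_i$. Now apply Lemma 2.1(ii) to the intersection of each part with $A_{m+1}$. □

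For sufficiency we need two stability bounds.

**LEMMA 2.5** *Let $W$ be a $K$-regressogram space of Borel functions on a Borel set, extended by zero outside that set. Least squares over $W$ has a version $Ty$, linear in the responses, such that for every distribution*
$$\sup|Ty|\leq K^4\max_i|\mathbf y_i|,\qquad \mathbb E\|Ty\|^2\leq2K^5\,\mathbb E\mathbf y^2 .$$

PROOF: Discard the common zeros, and take as cells the classes of points with proportional functionals. These are Borel sets, and each block consists of at most $K$ of them. Fix a representative of each cell.

Choose a maximal independent set of design points. Complete it with representatives to a maximal independent set for $W$, making all choices in a fixed order. Let $Ty\in W$ take the least squares fitted values at the chosen design points, and the value zero at the added points. This is a measurable minimizer, linear in the responses.

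Each expansion (2.1) has at most $K$ terms. They lie in the block of $x$ and have coefficients of modulus at most $K$. Hence $|Ty(x)|$ is at most $K^2$ times the largest absolute fitted value in that block. By Jacobi's formula, the vector of fitted values is a convex combination of the interpolants of the data on maximal independent subsamples (see BEN-TAL AND TEBOULLE (1990)). The fitted values are thus bounded by $K^2\max|\mathbf y_i|$, which gives the first inequality.

Let a cell $c$ of a block $B$ contain $N_c$ design points. Then
$$\sup_c(Ty)^2\leq\frac{K^4}{N_c\vee1}\sum_{\mathbf x_i\in B}Ty(\mathbf x_i)^2\leq\frac{K^4}{N_c\vee1}\sum_{\mathbf x_i\in B}\mathbf y_i^2 .$$
For $N_c=0$ the first step was just shown. For $N_c\geq1$ it follows from (R3) for circuits of two points. The second step holds because, by (R1), the fit is an orthogonal projection within each block.

Let $N'$ count the design points in $c$ with index other than $i$. It is binomial $(n-1,H(c))$ and independent of $(\mathbf x_i,\mathbf y_i)$. Also $N_c\vee1\geq(1+N')/2$ and $\mathbb E\,[H(c)/(1+N')]\leq1/n$. Consequently
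$$\mathbb E\|(Ty)1_c\|^2\leq2K^4\,\mathbb E\,\mathbf y^21_B(\mathbf x).$$
Summing over the cells completes the proof. □

PROOF OF THEOREM 1.1: By (1.2), every finite set is independent for $\mathcal G_n$ when $n$ is large.

*Necessity and divergence.* Fix an error law, and suppose that the asserted divergence occurs for no $H$ and $g_0$. This is the case under (a). We derive (b). By Lemma 2.3,

(2.4) *every $A\subset\mathcal X$ has a finite subset $C$ such that, for some $K$, the space $\mathcal G_n^C|A$ is a $K$-regressogram space for all large $n$.*

Fix an arbitrary set $P\subset\mathcal X$ and put $A_1=\mathcal X$. Given $A_i$, take $C_i$ and $K_i$ from (2.4), and put $F_i=C_i\setminus P$ and $A_{i+1}=A_i\setminus F_i$. The first two steps determine the number $D$ of Lemma 2.4. Stop at $m=D+1$, and put
$$E_P=C_1\cup\dots\cup C_m,\qquad V=\mathcal G_n^{P\cap E_P}.$$
Since $P\subset A_i$, the space $V^{F_i}|A_i$ consists of the members of $\mathcal G_n^{C_i}|A_i$ that vanish on $P\cap E_P$. For large $n$ it is a $K_i$-regressogram space by Lemma 2.1(i), and $\bigcup F_i$ is independent for $V$. Lemma 2.4 gives a constant $K_P$ such that, for all large $n$,
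$$\mathcal G_n^{P\cap E_P}\,\big|\,\big(\mathcal X\setminus(E_P\setminus P)\big)\ \text{ is a $K_P$-regressogram space.} \tag{2.5}$$

The sets $\{P':P'\cap E_P=P\cap E_P\}$ form an open cover of the compact space $\{0,1\}^{\mathcal X}$. Take a finite subcover. Let $E$ be the union of its sets $E_P$, and $K$ the largest of its constants $K_P$. Every $F\subset E$ satisfies $F\cap E_P=P\cap E_P$ for some $P$ in the subcover. In (2.5), impose vanishing on $F$ and then restrict to $\mathcal X\setminus E$. Lemma 2.1(i) yields (b).

*Sufficiency.* For large $n$ there are functions $\psi_e\in\mathcal G_n$, $e\in E$, with $\sup|\psi_e|\leq2$ and $\psi_e(e')=1_{\{e=e'\}}$ on $E$. To obtain them, approximate continuous bumps by (1.2) and invert a matrix close to the identity. For $F\subset E$, let $T_F$ be the version from Lemma 2.5 for $\mathcal G_n^F|(\mathcal X\setminus E)$, lifted to $\mathcal G_n^F$ by a fixed linear map.

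Given the data, let $F$ be the set of design points in $E$, and let $z_e$ be the least squares fitted value at $e\in F$. Define
$$\hat{\mathbf g}_n=\sum_{e\in F}z_e\psi_e+T_F\Big(y-\sum_{e\in F}z_e\psi_e\Big).$$
This minimizes the sum of squares among the functions with values $z_e$ on $F$, and hence over $\mathcal G_n$. It is linear in the responses and does not involve $H$.

Fix $H$. Let $\Omega_n$ be the event that $F$ is the set of atoms of $H$ in $E$, and that each of them has empirical mass at least $H\{e\}/2$. Then $\mathbb P(\Omega_n)\to1$, and on $\Omega_n$ we have $z_e^2\leq2\|y\|_n^2/H\{e\}$. We disregard the points of $E$ with mass zero. Lemma 2.5 and the Cauchy–Schwarz inequality give a constant $C$, depending on $H$, $E$ and $K$ only, such that
$$\sup|\hat{\mathbf g}_n|\leq C\max_i|\mathbf y_i|\ \text{ on }\Omega_n,\qquad \mathbb E\big(\|\hat{\mathbf g}_n\|1_{\Omega_n}\big)\leq C(\mathbb E\mathbf y^2)^{1/2}. \tag{2.6}$$

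Suppose first that $\mathbf y$ is bounded. The space $\mathcal G_n$ is a VC-subgraph class of index at most $p_n+2$. So for each fixed $M$,
$$\sup_{g\in\mathcal G_n,\ |g|\leq M}\Big|\,\|y-g\|_n^2-\mathbb E(\mathbf y-g(\mathbf x))^2\Big|=O_P\big(\sqrt{(p_n+1)/n}\,\big) \tag{2.7}$$
(VAN DER VAART AND WELLNER (1996), Sections 2.6 and 2.14). Let $f$ be continuous with compact support, and compare $\hat{\mathbf g}_n$ with a uniform approximation of $f$ in $\mathcal G_n$. By (2.6) and (2.7),
$$\|\hat{\mathbf g}_n-g_0\|^2\leq\|f-g_0\|^2+o_P(1).$$
Such $f$ are dense in $L^2(H)$, so $\hat{\mathbf g}_n$ is consistent.

In general, split $\mathbf y$ into $\mathbf y1_{|\mathbf y|\leq M}$ and $\mathbf y1_{|\mathbf y|>M}$. Both $\hat{\mathbf g}_n$ and $g_0$ split accordingly. The first part has been dealt with. By (2.6) and Jensen's inequality, the expected error of the second part on $\Omega_n$ is at most $(C+1)(\mathbb E\mathbf y^21_{|\mathbf y|>M})^{1/2}$. Let $M\to\infty$. □

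PROOF OF THEOREM 1.2: We claim that some $A\subset\mathcal X$ has the following property: for every finite $F\subset A$, there are infinitely many $n$ for which $\mathcal G_n^F|A$ has circuits of arbitrarily large imbalance.

Suppose not. Taking successively $A=\mathcal X$, $\mathcal X\setminus F_1$ and $\mathcal X\setminus(F_1\cup F_2)$, we obtain disjoint finite sets $F_1,F_2,F_3$. For each large $n$, Lemma 2.1(ii) then gives a finite partition of their complement into sets on which all three spaces $\mathcal G_n^{F_i}$ have dimension at most one.

If one of these sets contained two points independent for $\mathcal G_n$, the plane spanned by their functionals would meet each of the spaces $\operatorname{span}\{\delta_e:e\in F_i\}$ nontrivially. This is impossible, because for large $n$ these three spaces form a direct sum. So $\mathcal G_n$ has dimension at most one on each set, and its members are constant there. They then take finitely many values, contrary to the assumption. The claim follows.

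Construct $H$ on $A$ as in Lemma 2.3, with the following change. For $n=n_j$, let $S_j$ be a circuit of $\mathcal G_n^{F_{j-1}}|A$ containing points $z_0,z_1$ with
$$|a_{z_1}/a_{z_0}|\geq2^jn^{3/2}M_n .$$
Give weight $2^{-j}$ to $z_0$ and weight $2\log n$ to the other points. The total weight is at most $2(p_n+1)\log n=o(n)$, as that construction requires.

With probability tending to one, the distinct design points are $F_{j-1}\cup(S_j\setminus\{z_0\})$. The multiplicity $N$ of $z_1$ tends to infinity in probability. On $\mathcal G_n$, the functional $\sum a_z\delta_z$ is a combination of evaluations on $F_{j-1}$. So by (2.3), every minimizer satisfies
$$-a_{z_0}g(z_0)=a_{z_1}(U-c)/N ,$$
where $U$ is the sum of the $N$ errors at $z_1$, and $c$ does not depend on those errors. By the central limit theorem, $\sup_c\mathbb P(|U-c|\leq1\mid N)\to0$ as $N\to\infty$. Thus, with probability tending to one, every minimizer satisfies
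$$\|g\|\geq|g(z_0)|\,(2^{-j}/n)^{1/2}\geq2^{j/2}M_n .\qquad\square$$

REMARK 1: Lemma 2.3 uses only two properties of the fit in the situation of (2.3). The values on $F$ are determined by the data on $F$, and the value at a point of $O$ is a translation equivariant function of the responses there. The negative part of Theorem 1.1 therefore also holds for minimizers of $\sum\rho(\mathbf y_i-g(\mathbf x_i))$, with $\rho$ strictly convex and $\rho(\pm\infty)=\infty$.

REMARK 2: Step functions must be excluded in Theorem 1.2. A finite-dimensional space of finitely valued functions is a $K_n$-regressogram space for some $K_n$. If $\mathbf y$ is bounded, the estimator of Lemma 2.5 is $O(K_n^4)$. After rescaling, (2.7) gives consistency for all $H$ under (1.2) and $K_n^{16}p_n=o(n)$. This growth condition can always be met by running through the spaces slowly enough.

## 3. Some applications

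### 3.1. Series estimators

Consider algebraic polynomials on a cube, cosine series on $[0,1]$, or splines or piecewise polynomials of positive degree with mesh tending to zero. These sieves satisfy (1.2), contain the constants, and contain functions with infinitely many values. They violate (b) with $F=\varnothing$. So none of them is universally consistent for any choice $p_n=o(n)$, and Theorem 1.2 applies when $p_n=o(n/\log n)$.

EXAMPLE: The first $p_n$ Haar functions on $[0,1)$ span an ordinary regressogram space. They give universal consistency when $p_n\to\infty$ and $p_n=o(n)$.

The first $2^k-1$ Walsh functions span the step functions on $2^k$ equal intervals that satisfy one relation, with coefficients $\pm1$. Outside any finite set there is a circuit of $2^k$ points, whereas circuits in a $K$-regressogram space have at most $K+1$ points. So (b) fails if $k=k_n\to\infty$ and $2^{k_n}=o(n)$. Removing a single dimension from the regressogram has destroyed its universal consistency.

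EXAMPLE: Divide $[0,1)$ into $3k_n$ equal intervals, where $k_n\to\infty$ and $k_n=o(n)$, and group them in consecutive triples. Take the step functions whose middle value in each triple is the mean of the outer two. Then (b) holds with $K=3$ and $E=\varnothing$. This sieve is universally consistent, although piecewise linear regression on the same triples is not.

EXAMPLE: The set $E$ cannot be omitted. With $k_n$ as before, take step functions with values $\theta_i$ on $((i-1)/k_n,i/k_n]$, and put $g(0)=(n+1)\theta_1-n\theta_2$. There is a circuit of imbalance $n+1$. Nevertheless (b) holds with $E=\{0\}$ and $K=2$.

### 3.2. Splines

The designs in Theorems 1.1 and 1.2 are discrete. For splines, a design with a continuous density can already cause divergence.

**LEMMA 3.1** *Let $\mathcal G_n$ consist of the splines of fixed degree $m\geq1$ on $[0,1]$ with simple knots $i/k_n$, where $k_n\to\infty$ and $k_n=o(n)$. Let $g_0=0$, and let $\epsilon$ be standard normal and independent of $\mathbf x$. Then there is an $H$ with a continuous density such that $\inf_{g\in\hat{\mathcal G}_n}\|g\|\to^P\infty$ along a subsequence.*

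### 3.3. Nonlinear regression

For nonlinear sieves we do not have a characterization. Analytic models, however, fail even without noise.

**LEMMA 3.2** *Let $\mathcal X=[0,1]^d$ and $\mathcal G_n=\{g_n(\cdot,\theta):\theta\in\mathbb R^{r_n}\}$, where $g_n$ is real analytic on $\mathbb R^d\times\mathbb R^{r_n}$ and $r_n=o(n)$. Suppose that on each finite set, $\mathcal G_n$ interpolates arbitrary values once $n$ is large. Let $\epsilon=0$. Then there are a discrete $H$, a function $g_0$ with $|g_0|\leq1$, and a subsequence $n_j$ such that, with probability tending to one, $\hat{\mathcal G}_{n_j}$ consists of one function, whose norm is at least $j$.*

This covers Gaussian radial basis networks, and networks with one hidden layer of logistic or hyperbolic tangent units, when the number of units tends to infinity and is $o(n)$. For the interpolation property of the latter see PINKUS (1999), Theorem 5.1.

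### 3.4. Nearest neighbour regression

In Section 3.5 of VAN DE GEER (1986) the space depends on the design. Let $d=1$, $k_n\to\infty$, $k_n=o(n/\log n)$ and $N=[n/k_n]$. Cut $\mathbb R$ into $k_n$ intervals at the order statistics $\mathbf x_{(N)},\mathbf x_{(2N)},\dots,\mathbf x_{((k_n-1)N)}$, each cut point belonging to the interval on its left. On each interval fit a polynomial of degree at most $m$ by least squares. Again only the step functions are consistent for all continuous designs.

**LEMMA 3.3** *If $m=0$, then $\|\hat{\mathbf g}_n-g_0\|\to0$ almost surely whenever $H$ has no atoms and $\mathbb E\mathbf y^2<\infty$. If $m\geq1$, there is an $H$ with a density such that, for $g_0=0$ and independent standard normal errors, $\|\hat{\mathbf g}_n\|\to^P\infty$ along a subsequence.*

## Appendix

PROOF OF LEMMA 3.1: We define the density on $I_j=[2^{-j-1},2^{-j}]$, $j\geq1$, in terms of a large sample size $n=n_j$. Put $h=1/k_n$. Select knots $t$ such that the intervals
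$$J_t=[t-(m+2)h,\ t+(m+2)h]$$
are disjoint and contained in $I_j$. For large $n$ we can select at least $c_jk_n$ of them, where $c_j>0$ does not depend on $n$.

In each $J_t$ place $m+3$ triangular bumps, each of mass $1/n$. The first $m+1$ lie on disjoint closed subintervals of $[t-h,t]$, which are fixed in the coordinate $(x-t)/h$. The next lies on $[t,t+j/n]$, and the last on $[t+h/2,t+h]$.

For large $n$, the density on $I_j$ is at most $2/j$ and its mass is at most $2^{-j-1}$. Put the remaining mass in a triangular bump on $[1/2,1]$. The resulting density is continuous.

Choose $c>0$, depending only on $m$ and the fixed subintervals, with this property: a polynomial of degree at most $m$ that is bounded by $c$ at one point of each of the first $m+1$ bumps is bounded by $1/2$ on $[t-h,t+h]$. Call $t$ *good* if:

- each of the first $m+2$ bumps receives exactly one observation, and the last receives none;
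- the first $m+1$ of these errors have modulus at most $c$, and the remaining one is at least $1$.

By the Poisson limit of the multinomial distribution, the probabilities that one knot, or two given knots, are good tend to $\pi$ and $\pi^2$ for some $\pi>0$. By Chebyshev's inequality, at least $\pi c_jk_n/2$ knots are good with probability tending to one.

On $[t-h,t+h]$ a spline has the form $q(x)+\beta(x-t)_+^m$, with $q$ a polynomial of degree at most $m$. Every such function extends, by B-splines, to a spline supported in $J_t$. At a good knot, every minimizer therefore interpolates the $m+2$ observations. This gives $|q|\leq1/2$ and $\beta\geq\frac12(n/j)^m$. So on the last bump the minimizer is at least $\frac12(nh/(2j))^m-\frac12$.

Summing over the good knots, we find for large $n$, with probability tending to one,
$$\inf_{g\in\hat{\mathcal G}_n}\|g\|^2\geq c_j'\,(n/k_n)^{2m-1},$$
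where $c_j'>0$ does not depend on $n$. The argument involves only the density on $I_j$. Choose $n_j>n_{j-1}$ so that the bound exceeds $j$ and holds with probability at least $1-1/j$. □

PROOF OF LEMMA 3.2: We begin with a dimension count of the kind used by SONTAG (2002). Fix $n$ and $g\in\mathcal G_n$, and put $r=r_n$ and $\Delta(x,\theta)=g_n(x,\theta)-g(x)$.

Suppose that $\Delta(\cdot,\theta)$ vanishes at $x_1,\dots,x_{r+1}$, but not identically. By analyticity there are multi-indices $\alpha_i$ with
$$\partial_x^{\alpha_i}\Delta(x_i,\theta)=0,\qquad \nabla_x\partial_x^{\alpha_i}\Delta(x_i,\theta)\neq0 .$$
For fixed $\alpha_1,\dots,\alpha_{r+1}$, these conditions define a manifold of points $(x_1,\dots,x_{r+1},\theta)$ of dimension $(r+1)d-1$. Its projection on $(x_1,\dots,x_{r+1})$ is a Lebesgue null set, and there are countably many such manifolds. Hence, for almost every choice of $r+1$ points, the values of $g$ there determine $g$ within $\mathcal G_n$.

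Construct $H$ in stages as in Lemma 2.3, starting with $g_0(x_*)=0$. At stage $j$, take two interior points $u,v\notin F_{j-1}$ and a large $n=n_j$. Choose $g\in\mathcal G_n$ with
$$g=g_0\text{ on }F_{j-1},\qquad g(u)=0,\qquad g(v)=j\sqrt{2^jn}.$$
Take a ball about $u$ in $\mathcal X$, avoiding $F_{j-1}\cup\{v\}$, on which $|g|\leq1$. In it choose $n^2$ points, any $r_n+1$ of which determine $g$. Spread the weight $w=2(r_n+1)+\sqrt n=o(n)$ equally over them, and put $g_0=g$ there. Give $v$ weight $2^{-j}$, and put $g_0(v)=0$. These points together form $S_j$.

The number of observations in the ball is binomial with mean $w$. The probability of a repetition among them is at most $w^2/n^2$. So we can choose $n_j$ such that, with probability tending to one, the sample contains $r_n+1$ distinct points of the ball and avoids $v$ and all later sets $S_i$. Then $g$ has zero residuals and is the only minimizer. Its norm is at least $|g(v)|(2^{-j}/n)^{1/2}=j$. □

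PROOF OF LEMMA 3.3: Let $m=0$, and let the $i$-th interval $A_i$ contain $N_i$ observations, so that $N\leq N_i\leq N+k_n$. Its mass $H(A_i)$ is a sum of at most $N_i+1$ uniform spacings. The binomial Chernoff bound gives
$$\mathbb P\big(H(A_i)>2N_i/n\big)\leq e^{-N/4}.$$
Since $N/\log n\to\infty$, almost surely $H(A_i)\leq2N_i/n$ for all $i$ and all large $n$. The averaging operator $T$ then satisfies $\|Ty\|\leq\sqrt2\,\|y\|_n$.

Write $\mathbf y=f(\mathbf x)+\epsilon'+\mathbf r$. Here $f$ is continuous with compact support, $\epsilon'$ is bounded with $\mathbb E(\epsilon'\mid\mathbf x)=0$, and $\mathbb E\mathbf r^2$ is as small as we please. Note that $\|f-g_0\|^2\leq\mathbb E\mathbf r^2$.

For each $\eta>0$, the function $f$ oscillates by more than $\eta$ on a bounded number of the $A_i$. Also $\max_iH(A_i)\to0$. Hence $\|Tf-f\|\to0$ almost surely. Hoeffding's inequality, applied conditionally on the design, gives $\sup|T\epsilon'|\to0$ almost surely. Finally, $\limsup\|Tr\|^2\leq2\,\mathbb E\mathbf r^2$ almost surely. This proves the first assertion.

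Let $m\geq1$. Let $H$ spread mass $w_j$ uniformly over $I_j=[2^{-j},2^{-j}+\delta_j]$, $j\geq0$, where $\delta_j\leq2^{-j-2}$. Start with $w_1=1/4$. Given $w_j$, choose $n_j$, increasing in $j$, so large that $N>m$ and that $I_j$ receives at least $N$ observations with probability at least $1-2^{-j}$. Then put $w_{j+1}=2^{-j-2}/n_j$. The remaining mass is $w_0$.

With probability at least $1-2^{1-j}$, the $N$ smallest design points in a sample of size $n_j$ all lie in $I_j$. The first fitted polynomial is then $Q((x-2^{-j})/\delta_j)$, where $Q$ is almost surely nonconstant and its law does not depend on the $\delta_i$. This polynomial is also the estimate on $I_{j+1}$, which lies at distance at least $2^{-j-2}$ from $I_j$. For $\delta_j$ small enough, we therefore have $\|\hat{\mathbf g}_{n_j}\|\geq j$ with probability at least $1-3\cdot2^{-j}$. □
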